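# Approaching Ratio 1/2 Under Inhomogeneous Decays Requires Storing $L^{1-o(1)}$ Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming submodular optimization with inhomogeneous decays (SSO-ID), every element arrives with its own lifespan, and one maintains at most $k$ active elements that maximize a monotone submodular function. The BasicStreaming algorithm of Zhao et al. achieves ratio $1/2-\epsilon$ with memory linear in the largest lifespan $L$. When lifespans are equal and one element arrives per step, memory proportional to $\sqrt L$ is known to suffice. We show that no polynomial saving in $L$ is possible when lifespans differ, if the dependence on $k$ is to stay polynomial.

We work in the element-store model, where only stored elements can be queried or output. For a very small absolute constant $\epsilon_0>0$ and a budget $k=2^{O(\sqrt{\log L})}$, every randomized $(1/2-\epsilon_0)$-approximation must store $L/2^{O(\sqrt{\log L})}$ elements, even with at most one arrival per step. More generally, if lifespans lie in $[L-L^\beta,L]$ with $1/2\le\beta\le1$, the optimal exponent of $L$ is exactly $\beta$.

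## 1 Introduction

Selecting $k$ elements of a stream to maximize a monotone submodular function is a standard way to summarize data. If elements never expire, SieveStreaming achieves ratio $1/2-\epsilon$ with memory independent of the stream length (Badanidiyuru et al. 2014). If one element arrives per step and each lives for exactly $L$ steps, the same ratio is attainable with memory proportional to $\sqrt L$ (Epasto et al. 2017).

Zhao et al. (2019) introduced SSO-ID, in which lifespans are arbitrary. Their BasicStreaming achieves $1/2-\epsilon$ by running $L$ copies of SieveStreaming. Their HistApprox achieves $1/3-\epsilon$ with few copies, but keeps all active data. Their HistStreaming avoids both costs and is a heuristic. Can the ratio of BasicStreaming be kept with memory $\sqrt L$, or at least $L^{0.99}$?

**Motivating Example.** A website posts one advertisement per step, each for $L$ steps. A summary of size proportional to $\sqrt L$ then supports ratio $1/2-\epsilon$. Now let each advertiser shorten the period by up to one percent, announcing this on arrival. We show that in the worst case the summary must now hold $L^{1-o(1)}$ advertisements.

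**Overview of Our Approach.** We start from an instance in the style of Feldman et al. (2020). Its optimum is hidden, and the other elements give value at most $1/2$. We hide most of the optimum among the elements that are about to expire at a secret query time. We then add a small penalty that depends on the expiry times of pairs and triples of elements. Every near-optimal selection of longer-lived elements pays the penalty, and the hidden elements do not. The function remains submodular, and a hidden element cannot be recognized unless it is kept until later elements arrive.

Our contributions, all for streams with at most one arrival per step, are as follows.

- If lifespans lie in $[L-J,L]$, ratio $1/2-\epsilon_0$ requires $J/2^{O(\sqrt{\log J})}$ elements in the element-store model, for some $k=2^{O(\sqrt{\log J})}$ (Theorem 2).
- For $J\ge\sqrt L$, a simple algorithm matches this exponent (Theorem 1 and Corollary 1).
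- For every fixed $k$, memory proportional to $L^{k/(k+1)}$ suffices (Theorem 1). So a budget that grows with $L$ is unavoidable in the lower bound.

## 2 Problem Statement

**Data Stream.** At most one element arrives at each integer time. An element $e$ arriving at time $t_e$ declares an integer lifespan $l_e\ge1$. It is *active* at time $t$ if $t_e\le t<t_e+l_e$, and $t_e+l_e$ is its *expiry time*. All lifespans lie in $[L-J,L]$, where $L$ and the *spread* $J\le L$ are known. Thus $J=0$ is a sliding window, and $J=L$ allows all lifespans up to $L$. At most $L$ elements are active at once.

**Objective.** The function $f$ is monotone and submodular, with $f(\emptyset)=0$. Let $\mathrm{OPT}_t$ be the largest value of a set of at most $k$ elements active at time $t$. An algorithm outputs such a set $S_t$ at each time. It is an *$\alpha$-approximation* if $\mathbb E f(S_t)\ge\alpha\,\mathrm{OPT}_t$ for every input and every $t$.

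**Element-Store Model** (Huang et al. 2020). An algorithm with *memory $m$* keeps at most $m$ elements between steps. It may query $f$ on any set made of stored elements and the arriving element, including sets that are infeasible or contain expired elements. It outputs only stored elements, and it cannot recover a discarded element. Running time, randomness and all other storage are unrestricted.

*Remark.* All the algorithms named above work in this model. Memory $L$ is trivial, since it allows storing all active data.

## 3 Memory Bounds

This section presents the upper bounds and then builds the hard instance. All proofs follow the references.

### 3.1 Warm-up: Sharing the Instances of BasicStreaming

**Basic Idea.** BasicStreaming keeps one sieve for every future time. If elements are processed in batches, longest-lived first, then many of these sieves coincide. This is the backward scan of Epasto et al. (2017). We apply it with batches formed either by expiry time or by arrival time.

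**Theorem 1.** *Let $0<\epsilon<1/2$. Suppose that nonzero singleton values lie in a known range $[1,\Phi]$, and let $h=\epsilon^{-1}\log(2k\Phi)$. There are deterministic $(1/2-\epsilon)$-approximations with memory*

*(a) $O(J+k\sqrt{hL})$;*

*(b) $O(khL^{k/(k+1)})$.*

### 3.2 Random Triples: Predicting Expiry Times

**Basic Idea.** We represent expiry times by *columns*. Given the columns of two selected elements, we want an interval that often contains the column of a later selected element. The interval should rarely contain an unknown column $\tau$ that the selection avoids. This is possible unless the selected columns often increase over time, and such increases can be penalized separately.

**Construction.** Fix positive integers $R$ and $d$, and let $N=2^{R^2}$. The columns are $0,\dots,N-1$, written with $R$ digits in base $2^R$. A *block* is the interval of all columns with a given prefix, of length between $0$ and $R$. Let $B(x,y)$ be the smallest block containing $x$ and $y$.

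The *opening levels* are the $w=3^d$ strings in $\{1,2,3\}^d$, in lexicographic order. A *random triple* $\ell_1<\ell_2<\ell_3$ of them is drawn as follows. Choose $i$ uniformly from $\{0,\dots,d-1\}$, and a uniform string $v\in\{1,2,3\}^i$. Then, independently for $a=1,2,3$, choose a uniform level $\ell_a$ with prefix $va$. Each level belongs to the triple with probability $3/w$.

**Lemma 1.** *Fix a column $\tau$, and assign a column different from $\tau$ to every opening level. Let $x_1,x_2,x_3$ be the columns assigned to a random triple, and let $\delta=5\sqrt{R/d}$. Then*

*(a) $\Pr[x_3\in B(x_1,x_2)]\ge 1/2-\delta$;*

*(b) $\Pr[\tau\in B(x_1,x_2)]\le 2\Pr[x_1<x_2]+\delta$.*

### 3.3 The Hard Function

We fix the following absolute constants, which we have not tried to optimize:

$$
c=10^{-9},\qquad \theta=\frac{c}{128},\qquad \Lambda=\Big\lceil\frac{2304}{c\theta}\Big\rceil,\qquad \eta=2^{-\Lambda},\qquad \zeta=\frac{288\eta}{\Lambda},
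$$

$$
\epsilon_0=\frac{\eta c\theta}{32},\qquad p=\lceil\epsilon_0^{-4}\rceil,\qquad n=4p.
$$

The only free parameter is $R$. We set $d=\lceil40/\theta\rceil^2R$, so that $\delta\le\theta/8$.

**Ground Set.** The $w$ opening levels are followed by $w/3$ *closing levels*. Each level consists of $p$ consecutive *rounds*, and each round has one element in every column. The budget $k=4pw/3$ is the number of rounds.

There are two secret columns $\tau,\tau'\in\{0,\dots,N-2\}$. The opening elements in column $\tau$ and the closing elements in column $\tau'$ are *hidden*. They form a set $O$ of size $k$. All other elements are *ordinary*.

A *test* $T$ consists of a random triple of opening levels and an independent uniform closing level. Every round belongs to $T$ with probability $3/w$. We number the rounds of $T$ as $1,\dots,n$ in order, and write $o_j$ for the hidden element of round $j$. We will define a *deficit* $D_T$, depending only on the elements in these rounds, and set

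$$
f(S)=1-\mathbb E_T\,D_T(S).
$$

**Basic Idea.** Let $u_1=1$, and for $j\le n$ define

$$
\kappa_j=\frac1{2nu_j^2},\qquad u_{j+1}=u_je^{-\kappa_j},\qquad a_j=u_j-u_{j+1},\qquad \sigma_j=\frac{2a_j}{u_j}=2(1-e^{-\kappa_j}).
$$

Write $u=u_{3p+1}$. Without the penalty, $D_T$ is the expected uncovered length of $(0,1]$ in the following experiment. The hidden element $o_j$ covers $(u_{j+1},u_j]$. An ordinary element of round $j$ covers any given point of $(0,u_j]$ with probability $1-e^{-\kappa_j}$, independently of other elements.

The penalty is a function of a small random sample of the selected elements. This makes it smooth enough to preserve submodularity.

**Construction.** For a set $S$, let $s_j$ be the number of its ordinary elements in round $j$ of $T$. The closing level enters through

$$
r(S)=\frac1u\Big(\sum_{j=3p+1}^{n}a_jz_j\mathbf 1[o_j\notin S]+u_{n+1}z_n\Big),\qquad z_j=\exp\Big(-\sum_{i=3p+1}^{j}\kappa_is_i\Big).
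$$

Let $X$ be the set of ordinary elements of $S$ in rounds $1,\dots,3p$. The *sample* $Z\subseteq X$ keeps each element of round $j$ independently with probability $\sigma_j$. Write $Z_{\le j}$ and $Z_{>j}$ for its parts up to and after round $j$.

Below, $e_a$ denotes an element of level $\ell_a$ and $x_a$ denotes its column. The penalty is

$$
\varphi(Z)=\begin{cases}1&\text{if }Z=\{e_1,e_2\}\text{ and }x_1<x_2,\\ \theta&\text{if }Z=\{e_1,e_2,e_3\}\text{ and }x_3\in B(x_1,x_2),\\ 0&\text{otherwise.}\end{cases}
$$

This formula also applies to sets containing hidden elements. For $j\le3p$, let

$$
\partial_j(Z)=\varphi(Z_{\le j}\cup\{o_j\})-\varphi(Z_{\le j}),
$$

$$
g_j(Z)=\eta\sigma_j\partial_j(Z)+\zeta a_j2^{-|Z_{\le j}|}\min\{|Z_{>j}|,\Lambda\}.
$$

The first term of $g_j$ makes $o_j$ look ordinary when it arrives. The second is a smaller correction needed for submodularity. Finally, define

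$$
M_j(X)=\mathbb E\big[a_j2^{-|Z_{\le j}|}-g_j(Z)\big],\qquad
Q(X)=\mathbb E\Big[u2^{-|Z|}+\eta\varphi(Z)+\sum_{j\le3p}g_j(Z)\Big],
$$

$$
D_T(S)=\sum_{j\le3p}\mathbf 1[o_j\notin S]\,M_j(X)+Q(X)\,r(S).\tag{1}
$$

**Analysis.** We compare $f$ with two reference functions. For any set $Y$ of elements in rounds $1,\dots,3p$ of $T$, hidden or not, let $Z$ be sampled from $Y$ as above, and put

$$
D^0_T(Y)=\mathbb E\Big[\sum_{j\le3p}a_j2^{-|Z_{\le j}|}+u2^{-|Z|}+\eta\varphi(Z)\Big].
$$

Let $f^0(S)=1-\mathbb E_TD_T^0(Y)$, where $Y$ is the part of $S$ in those rounds. Let $f^1$ be defined like $f$, except that all closing elements are treated as ordinary: they are all counted in the $s_j$, and the indicators in $r$ are dropped. Then $f^0$ depends on neither secret, and $f^1$ does not depend on $\tau'$.

**Lemma 2.** *The functions $f,f^0,f^1$ are monotone and submodular, vanish at $\emptyset$, and take values in $[0,1]$. Their nonzero singleton values lie between $(3/w)\min_ja_j$ and $(3/w)\max_ja_j$. Moreover, $f(O)\ge1-\epsilon_0$.*

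**Lemma 3.** *Fix one of the $k$ rounds. Suppose that $S$ has no element of a later round and no hidden element of an earlier round. Then $f(S)=f^1(S)$. If the round is an opening round, then also $f(S)=f^0(S)$.*

**Lemma 4.** *Suppose that $|S|\le k$, that $S$ has no hidden element, and that all its opening elements lie in columns greater than $\tau$. Then $f(S)\le1/2-4\epsilon_0$.*

### 3.4 The Lower Bound

**Basic Idea.** We present the rounds in order and let the opening elements expire column by column. With small memory, an algorithm is unlikely to keep any hidden element past the end of its round. Just before column $\tau$ expires, all of $O$ is active, while Lemma 4 applies to every set the algorithm can output.

**Theorem 2.** *For every sufficiently large $J$ there is a budget $k=2^{O(\sqrt{\log J})}$ such that the following holds for all $L\ge J$. In the element-store model, every randomized $(1/2-\epsilon_0)$-approximation for lifespans in $[L-J,L]$ needs memory*

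$$
J/2^{O(\sqrt{\log J})}.
$$

*This holds even if all arrival times and lifespans are known in advance, and nonzero singleton values lie in a known range $[1,\Phi]$ with $\Phi=O(1)$.*

Since $k=L^{o(1)}$ in Theorem 2, combining it with Theorem 1(a) determines the exponent.

**Corollary 1.** *Fix $0<\epsilon\le\epsilon_0$ and $\beta\in[1/2,1]$, and let $J=\lfloor L^\beta\rfloor$. Suppose that nonzero singleton values lie in a known range $[1,\Phi]$. In the element-store model, a $(1/2-\epsilon)$-approximation with memory $L^\gamma\,\mathrm{poly}(k,\log 2\Phi)$ exists if and only if $\gamma\ge\beta$.*

*Remark.* Inhomogeneity enters because every opening round offers all $N$ expiry times again. This cannot happen when elements expire in order of arrival.

## 4 Related Work

**Streaming Lower Bounds.** For insertion-only streams, Norouzi-Fard et al. (2018) showed that beating $k/(2k-1)$ needs large memory if only feasible sets may be queried. Huang et al. (2020) excluded ratios above $2-\sqrt2$ in the element-store model. Feldman et al. (2020) excluded ratios above $1/2$ in a more general model. Such arguments cannot go below $1/2$ on insertion-only streams, because of SieveStreaming. Our unpenalized function is a variant of the coverage function of Feldman et al., and our comparison with a reference run follows Huang et al.

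**Expiring Data.** Chen, Nguyen, and Zhang (2016) and Epasto et al. (2017) studied sliding windows. The case $J=0$ of Theorem 1(a) is due to Epasto et al. (Theorems 5.1 and 5.2). Blank et al. (2025) studied counting, sampling and clustering under arbitrary expirations, and asked which problems need more space there than in sliding windows. In the element-store model, Theorems 1 and 2 show that submodular maximization is such a problem. Peng and Rubinstein (2023) considered known deletion orders, with update time as the resource.

**Techniques.** Comparing common-prefix lengths within a triple recalls the stepping-up construction of Ramsey theory (Erdős, Hajnal, and Rado 1965). The proof of Lemma 1 uses the known principle that a sequence looks locally stationary at a random scale (Drucker 2013; Feige, Koren, and Tennenholtz 2014). The main new step is to turn the resulting predictor into a submodular penalty that spares the hidden elements.

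## 5 Conclusion

In the element-store model, the linear dependence of BasicStreaming on $L$ cannot be improved by a polynomial factor while keeping its ratio and a polynomial dependence on $k$. Once the spread of the lifespans exceeds $\sqrt L$, it determines the memory exponent.

Our constant $\epsilon_0$ is extremely small, so the result is qualitative. We leave open the best ratio attainable with memory $L^{0.99}\,\mathrm{poly}(k)$. We also do not know whether Theorem 2 holds for polylogarithmic $k$, or for coverage functions.

## Proof of Theorem 1

A *sieve* with threshold $\lambda$ adds a scanned element if its marginal gain is at least $\lambda$ and fewer than $k$ elements have been chosen. Suppose it scans exactly the elements active at time $t$, in any order. If it fills up, its value is at least $k\lambda$. Otherwise submodularity gives value at least $\mathrm{OPT}_t-k\lambda$.

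A nonzero $\mathrm{OPT}_t$ lies in $[1,k\Phi]$. Hence a geometric grid of $O(h)$ thresholds contains one with $(1-\epsilon)\mathrm{OPT}_t\le2k\lambda\le\mathrm{OPT}_t$, and this threshold achieves ratio $1/2-\epsilon$.

We keep a sieve $A_{\lambda,s}$ for each threshold $\lambda$ and each present or future time $s$. Arriving elements wait in batches. When a batch is released, it is sorted by decreasing expiry time, and $A_{\lambda,s}$ scans the prefix of elements active at time $s$. At time $t$ we extend a copy of each $A_{\lambda,t}$ by scanning the active waiting elements, and output the best result.

Two equal sieves with the same threshold add prefixes of one common sequence from the next batch. By induction, for fixed $\lambda$, a sieve is determined by how many elements it took from each batch. The times $s$ that share a sieve form an interval, so each distinct sieve is stored once.

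**(a)** Batch $i$ consists of the elements with expiry time in $(ib,(i+1)b]$. They have all arrived by time $(i+1)b-(L-J)$, and we release the batch then. At most $J+b$ elements wait at any time.

For $s\in(ib,(i+1)b]$, the sieve $A_{\lambda,s}$ scans nothing from earlier batches and everything from later ones. It is therefore determined by $i$ and by the number of elements it took from batch $i$. Only the next $L$ times have nonempty sieves, so the memory is $O(J+b+hk^2(L/b+1))$. Take $b=\lceil k\sqrt{hL}\rceil$ if this is at most $L$. Otherwise store all active elements.

**(b)** If $L^{1/(k+1)}<2$, store all active elements. Otherwise let $q=\lfloor L^{1/(k+1)}\rfloor-1$, and release the waiting elements every $b=\lceil L/q\rceil=O(L^{k/(k+1)})$ steps. At most $q$ released batches contain active elements. So each threshold has at most $(q+1)^k\le L^{k/(k+1)}$ distinct sieves, each of size at most $k$. ∎

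## Proof of Lemma 1

Let $v$ be the random string used to draw the triple. If $F$ is a function on strings with values in $[0,A]$, then telescoping over the length of $v$ gives

$$
\Big|\,\mathbb E_v\Big[\tfrac13\sum_{a=1}^3F(va)-F(v)\Big]\Big|\le A/d.\tag{2}
$$

**(a)** Let $\mu_v$ be the distribution of the column assigned to a uniform level with prefix $v$. It is the average of $\mu_{v1},\mu_{v2},\mu_{v3}$. For a fixed prefix length in $\{1,\dots,R\}$, let $F(v)=\sum_B\mu_v(B)^2\in[0,1]$, summing over the blocks with that prefix length. The bracket in (2) is then a sum of variances, and is at least $\frac16\sum_B(\mu_{v1}(B)-\mu_{v3}(B))^2$. Summing over the $R$ lengths gives

$$
\mathbb E_v\max_B\,(\mu_{v1}(B)-\mu_{v3}(B))^2\le 6R/d,
$$

where the maximum is over all blocks.

Hence replacing $x_3$ by a fresh sample $x_1'$ from $\mu_{v1}$ changes the probability in (a) by at most $\sqrt{6R/d}\le\delta$. Now $x_1'\in B(x_1,x_2)$ exactly when $x_1'$ shares at least as long a prefix with $x_2$ as $x_1$ does. Given $v$ and $x_2$, the columns $x_1$ and $x_1'$ are independent and identically distributed. So this event has probability at least $1/2$.

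**(b)** The *class* $[x]$ of a column $x\ne\tau$ is the largest block that contains $x$ but not $\tau$. There are at most $R2^R\le4^R$ classes. They are disjoint intervals, and so are linearly ordered. If $\tau\in B(x_1,x_2)$, then $[x_1]\ne[x_2]$.

Let $\pi_v$ be the distribution of the class of a sample from $\mu_v$. Let $\Delta_v$ be the total variation distance between $\pi_{v1}$ and $\pi_{v2}$. With $H$ denoting entropy in nats, Pinsker's inequality and the triangle inequality give

$$
H(\pi_v)-\tfrac13\sum_aH(\pi_{va})=\tfrac13\sum_a\mathrm{KL}(\pi_{va}\,\|\,\pi_v)\ge\tfrac13\Delta_v^2.
$$

By (2), $\mathbb E\Delta_v\le\sqrt{3R\ln4/d}\le\delta/2$.

Given $v$, swapping $[x_1]$ and $[x_2]$ changes their joint distribution by at most $2\Delta_v$ in total variation. Therefore

$$
\Pr\big[[x_1]>[x_2]\big]\le\Pr\big[[x_1]<[x_2]\big]+\delta.
$$

Since $[x_1]<[x_2]$ implies $x_1<x_2$, part (b) follows. ∎

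## Proof of Lemma 2

**Estimates.** From $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$
u_j^2-\frac1n\le u_{j+1}^2\le u_j^2-\frac1n+\frac1{2n^2u_j^2}.
$$

For $j\le3p+1$ this gives $u_j\ge1/2$ and $|u_j^2-(1-j/n)|\le3/n$. Consequently $u\ge1/2$, and for $j\le3p$,

$$
\frac1{8p}\le\kappa_j\le\sigma_j\le2\kappa_j\le\frac1p,\qquad\sigma_j\le4a_j,\qquad\sum_{i\le3p}a_i\le\frac12.\tag{3}
$$

Also $u_{n+1}\le n^{-1/4}\le\epsilon_0$. Otherwise every $u_j^2$ would exceed $n^{-1/2}$, and summing the upper bounds would give $u_{n+1}^2\le\frac12n^{-1/2}$, a contradiction.

**Admissible functions.** Call a set function *admissible* if it is nonnegative, nonincreasing and supermodular. Admissibility is preserved by nonnegative combinations. It is preserved by the map $\psi\mapsto\psi(\,\cdot\cap A)$, and hence by taking the expectation over an independent sample. It is also preserved by products, because adding an element $e$ decreases $\psi\chi$ by

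$$
(\psi(S)-\psi(S+e))\,\chi(S)+\psi(S+e)\,(\chi(S)-\chi(S+e)),
$$

which is nonnegative and nonincreasing in $S$. We use one further criterion:

$$
\text{if }b>0\text{ and }\big|\psi(Z)-b2^{-|Z|}\big|\le\tfrac19\,b2^{-|Z|}\text{ for all }Z,\text{ then }\psi\text{ is admissible.}\tag{4}
$$

Indeed, such a $\psi$ is positive, and it is decreasing because $\frac89\ge\frac12\cdot\frac{10}9$. Each second difference at $Z$ is at least $b2^{-|Z|}\big(\frac89\cdot\frac54-\frac{10}9\big)=0$.

**The factors in (1).** The indicators $\mathbf 1[o_j\notin S]$ and the function $r$ are admissible by the closure properties. It remains to treat the integrands of $M_j$ and $Q$.

The penalty takes values in $[0,1]$ and vanishes on sets of size above three. With (3), this gives

$$
\varphi(Z)\le8\cdot2^{-|Z|},\qquad|\eta\sigma_j\partial_j(Z)|\le32\eta\,a_j2^{-|Z_{\le j}|}.\tag{5}
$$

The integrand of $M_j$ is

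$$
a_j2^{-|Z_{\le j}|}\Big(\tfrac12-\zeta\min\{|Z_{>j}|,\Lambda\}\Big)+\Big(\tfrac12a_j2^{-|Z_{\le j}|}-\eta\sigma_j\partial_j(Z)\Big).
$$

The first summand is a product of admissible functions, since $\zeta\Lambda=288\eta\le1/2$. The second is a function of $Z_{\le j}$ alone, and satisfies (4) because $32\eta\le1/18$.

The integrand of $Q$ is

$$
\sum_{j\le3p}\Big(\zeta\Lambda a_j2^{-|Z_{\le j}|}+\eta\sigma_j\partial_j(Z)\Big)
+\Big(u2^{-|Z|}+\eta\varphi(Z)-\zeta\sum_{j\le3p}a_j2^{-|Z_{\le j}|}\max\{\Lambda-|Z_{>j}|,0\}\Big).
$$

Each term of the first sum satisfies (4) as a function of $Z_{\le j}$, because $\zeta\Lambda=9\cdot32\eta$. Since $\max\{x,0\}\le2^x$, the last bracket differs from $u2^{-|Z|}$ by at most

$$
(8\eta+\zeta2^\Lambda)\,2^{-|Z|}=(8\eta+288/\Lambda)\,2^{-|Z|}\le\tfrac19\,u2^{-|Z|}.
$$

So it also satisfies (4).

Thus $D_T$ is admissible. The same proof applies to the deficit defining $f^1$, and $D_T^0$ is admissible by (4) and (5).

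**Values.** The penalty vanishes on sets of size at most one, so $M_j(\emptyset)=a_j$ and $Q(\emptyset)=u$. Also $r(\emptyset)=1$. Hence all three deficits equal $1$ at $\emptyset$. A single element of round $j$ lowers each of them by $a_j$, except that $D^0_T$ ignores closing elements. Finally, $D_T(O)=u\,r(O)=u_{n+1}\le\epsilon_0$. ∎

## Proof of Lemma 3

Fix a test $T$, and observe that $\sum_jM_j(X)+Q(X)=D^0_T(X)$. If $S$ has no hidden element in $T$, the required equalities of deficits follow from this identity and the definitions. Otherwise $S$ has exactly one hidden element $o_j$ in $T$, and nothing in later rounds.

Suppose that $j\le3p$. There are no closing elements, so $r(S)=1$ and the deficits defining $f$ and $f^1$ agree. By (1), $D_T(S)=D^0_T(X)-M_j(X)$. Moreover $Z_{>j}=\emptyset$, and $a_j+\dots+a_{3p}+u=u_j$. Conditioning on whether $o_j$ is sampled gives

$$
D^0_T(X)-D^0_T(X+o_j)=\sigma_j\,\mathbb E\big[\tfrac12u_j2^{-|Z|}-\eta\partial_j(Z)\big]=M_j(X).
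$$

Therefore $D_T(S)=D^0_T(X+o_j)$.

Suppose that $j>3p$. As a hidden element, $o_j$ lowers $ur$ by $a_jz_j$. As an ordinary element, it lowers $ur$ by

$$
(1-e^{-\kappa_j})(a_j+\dots+a_n+u_{n+1})\,z_j=(1-e^{-\kappa_j})u_jz_j=a_jz_j.
$$

So the deficits defining $f$ and $f^1$ agree. Averaging over $T$ completes the proof. ∎

## Proof of Lemma 4

Independently for each opening level, assign to it the column of a uniform element of $S$ in that level. If there is no such element, assign $\tau+1$. For a fixed test $T$, let $x_1,x_2,x_3$ be the columns assigned to its opening levels, and define

$$
I_T=\Pr[x_1<x_2],\qquad P_T=\Pr[x_3\in B(x_1,x_2)],\qquad C_T=\Pr[\tau\in B(x_1,x_2)].
$$

Let $s_T=\sum_{j\le n}s_j$. We will show that every test satisfies

$$
D_T(S)\ge\frac34-\frac{s_T}{4n}+\eta c\Big(I_T-\frac{C_T}2+\theta P_T\Big)-\zeta.\tag{6}
$$

This implies the lemma, as follows. We have $\mathbb E_Ts_T=3|S|/w\le n$. Applying Lemma 1 to each outcome of the assignment gives

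$$
\mathbb E_T\Big[I_T-\frac{C_T}2+\theta P_T\Big]\ge-\frac\delta2+\theta\Big(\frac12-\delta\Big)\ge\frac\theta4.
$$

Since $\zeta\le\eta c\theta/8$, we obtain $\mathbb E_TD_T(S)\ge\frac12+\eta c\theta/8=\frac12+4\epsilon_0$.

**The unpenalized part.** Fix $T$. For $\xi\in(0,1]$, let

$$
y(\xi)=\exp\Big(-\sum_{j\le n:\ u_j\ge\xi}\kappa_js_j\Big).
$$

This is a nondecreasing step function. For $j\le3p$ we have $\mathbb E\,2^{-|Z_{\le j}|}=y(u_j)$, because $1-\sigma_i/2=e^{-\kappa_i}$. Writing $r=r(S)\in[0,1]$, we also have

$$
u\,y(u_{3p})\,r=\int_0^uy(\xi)\,d\xi.\tag{7}
$$

Hence (1) becomes

$$
D_T(S)=\int_0^1y(\xi)\,d\xi+\eta r\,\mathbb E\varphi(Z)-(1-r)\sum_{j\le3p}\mathbb Eg_j(Z).\tag{8}
$$

For $\xi,y\in(0,1]$ we have $y-\xi+\xi\ln(\xi/y)\ge\frac12(y-\xi)^2$. To see this, note that as a function of $\xi$ the left side has second derivative at least $1$, and it vanishes with its derivative at $\xi=y$. Moreover,

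$$
\int_0^1(\xi-\xi\ln\xi)\,d\xi=\frac34,\qquad\int_0^1\xi\ln y(\xi)\,d\xi=-\sum_j\frac{\kappa_js_ju_j^2}2=-\frac{s_T}{4n}.
$$

Integrating the inequality therefore gives

$$
\int_0^1y(\xi)\,d\xi\ge\frac34-\frac{s_T}{4n}+\frac12\int_0^1(y(\xi)-\xi)^2\,d\xi.\tag{9}
$$

**Case 1: $|y(\xi_0)-\xi_0|>0.01$ for some $\xi_0$.** Consider the interval of length $0.01$ that starts at $\xi_0$ and extends toward $y(\xi_0)$. Since $y$ is nondecreasing, this interval contributes at least $10^{-6}/6$ to the last term of (9). By (3),

$$
\sum_{j\le3p}g_j(Z)\le(4\eta+\zeta\Lambda)\sum_{j\le3p}a_j\le146\eta.
$$

As $10^{-6}/6\ge147\eta$, equations (8) and (9) give $D_T(S)\ge\frac34-\frac{s_T}{4n}+\eta$. This implies (6).

**Case 2: $|y(\xi)-\xi|\le0.01$ for all $\xi$.** By (7), $r\ge\int_0^{1/2}(\xi-0.01)\,d\xi\ge1/10$. The estimate $|u_j^2-(1-j/n)|\le3/n$ gives

$$
y(u_p)\in[0.84,0.89],\qquad y(u_{2p})\in[0.68,0.73],\qquad y(u_{3p})\in[0.48,0.52].
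$$

Taking logarithms, the sum of $\kappa_js_j$ over each opening level of $T$ lies in $[1/10,1/2]$, and the sum over all three is at most $1$. By (3), the sampling probabilities of the elements of $X$ in each level sum to a number in $[1/10,1]$, and $\mathbb E|Z|\le2$.

Let $m_a\ge1$ be the number of elements of $X$ in level $\ell_a$. By (3), any two sampling probabilities are within a factor $8$. So each of these $m_a$ elements is sampled with probability between $1/(80m_a)$ and $8/m_a$.

*The penalty is large.* Since $1-\sigma\ge e^{-2\sigma}$ for $0\le\sigma\le1/2$, the product of $1-\sigma$ over all elements of $X$ is at least $e^{-4}$. Thus $Z$ equals any given subset of $X$ with probability at least $e^{-4}$ times the product of the sampling probabilities of that subset. Summing over the penalized pairs and triples gives

$$
r\,\mathbb E\varphi(Z)\ge\frac{e^{-4}}{10\cdot80^3}\,(I_T+\theta P_T)\ge c\,(I_T+\theta P_T).\tag{10}
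$$

*The correction is small.* We use $\partial_j(Z)\le\varphi(Z_{\le j}+o_j)$ and consider the level of $o_j$.

- If $o_j$ is in $\ell_1$, the whole set lies in $\ell_1$, and its penalty is zero.
- If $o_j$ is in $\ell_2$, a nonzero penalty requires an element of $X$ in a column smaller than $\tau$. There is none.
- If $o_j$ is in $\ell_3$, the penalty is zero unless $Z_{\le j}$ is a pair, one element from $\ell_1$ and one from $\ell_2$, whose smallest common block contains $\tau$. This has probability at most $64C_T$, and the penalty is then $\theta$.

The $\sigma_j$ of the $p$ rounds of $\ell_3$ sum to at most $1$. The second terms of the $g_j$ have total expectation at most $\zeta\cdot\frac12\cdot\mathbb E|Z|\le\zeta$. Hence

$$
\sum_{j\le3p}\mathbb Eg_j(Z)\le64\eta\theta\,C_T+\zeta=\tfrac12\eta c\,C_T+\zeta.\tag{11}
$$

The right side of (11) is nonnegative and $0\le1-r\le1$. Substituting (9), (10) and (11) into (8) gives (6). ∎

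## Proof of Theorem 2

**Parameters.** Recall that $N=2^{R^2}$ and $k=4p\cdot3^{d-1}=2^{O(R)}$. Choose the largest $R$ with $(k+1)N\le J$. Then $R\le\sqrt{\log_2J}$, and maximality gives $N\ge J/2^{O(R)}$. By Lemma 2, one common rescaling puts the nonzero singleton values of $f,f^0,f^1$ in $[1,\Phi]$, where $\Phi=\max_ja_j/\min_ja_j$ is an absolute constant. We work with the unscaled functions.

**The stream.** Present the $kN$ elements round by round, at times $1,\dots,kN$. An opening element in column $x$ has expiry time $L-N+x+1$. Every closing element has expiry time $L$. All lifespans lie in $[L-(k+1)N+1,\,L-1]\subseteq[L-J+1,L]$, and this schedule does not depend on the secrets.

Draw $\tau$ and $\tau'$ independently and uniformly from $\{0,\dots,N-2\}$, and let $t^*=L-N+\tau$. Then $t^*\ge kN$. The elements active at $t^*$ are the closing elements and the opening elements in columns at least $\tau$. They include $O$, so $\mathrm{OPT}_{t^*}\ge1-\epsilon_0$.

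**The hidden elements are lost.** Consider an algorithm with memory $m$, and fix its random bits. Run it on $f^0$, and let $\mathcal F$ be the set of columns of the elements that it stores at the end of some opening round. Then $|\mathcal F|\le km$, and $\mathcal F$ does not depend on $\tau$.

Suppose that $\tau\notin\mathcal F$. Every set that this run queries during an opening round satisfies the hypothesis of Lemma 3 for that round. By induction on the queries, the runs on $f^0$, $f^1$ and $f$ coincide through the last opening round. At that point no hidden element is stored.

Next fix such a $\tau$ and continue the run on $f^1$. Let $\mathcal F'$ be the set of columns of the elements stored at the end of some closing round. Then $|\mathcal F'|\le km$, and $\mathcal F'$ does not depend on $\tau'$. If $\tau'\notin\mathcal F'$, Lemma 3 shows in the same way that the runs on $f^1$ and $f$ coincide through the last arrival.

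Thus, with probability at least $1-2km/(N-1)$, the run on $f$ stores no hidden element after the last arrival. In that event Lemma 4 applies to $S_{t^*}$.

**Conclusion.** Since $f\le1$, averaging over the secrets and the random bits shows that a $(1/2-\epsilon_0)$-approximation satisfies

$$
\frac12-2\epsilon_0\le\Big(\frac12-\epsilon_0\Big)(1-\epsilon_0)\le\mathbb Ef(S_{t^*})\le\frac12-4\epsilon_0+\frac{2km}{N-1}.
$$

Therefore $m\ge\epsilon_0(N-1)/k\ge J/2^{O(\sqrt{\log J})}$. ∎
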